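\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Prob}{Pr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Round-Regret Lower Bound\\
for Collaborative Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpov and Zhang proved a lower bound on the regret of $K$ agents who play a
multi-armed bandit for $T$ time steps in $R$ communication rounds. We give an
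elementary proof of the stronger bound $\min\{K,(KT)^{1/R}\}/(192R\Delta)$,
where $\Delta$ is the gap between the two best arms. The proof tracks a single
potential, and the only tail bound it uses is Markov's inequality.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Agents who learn in parallel repeat one another's mistakes until they share
what they have seen. \citet{KZ24} quantified this cost for regret minimization
in multi-armed bandits (MAB) in the collaborative learning (CL) model. The
purpose of this paper is to give a simpler proof of their lower bound. We
recall the problem and the models first, and then state what we prove.

\paragraph{Regret Minimization in MAB.}
An input $I$ is a finite set of arms. Each pull of arm $i$ returns an
independent reward in $[0,1]$ from a fixed distribution with unknown mean
$\mu_i$. The pull costs $\max_j\mu_j-\mu_i$, and the \emph{regret} of an
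algorithm is the total cost of its pulls. We write $\Delta(I)$ for the
difference between the two largest means.

\paragraph{The Collaborative Learning Model.}
Each of $K$ agents pulls one arm in each of $T$ time steps. We number the $KT$
pulls in round-robin order, so that agent $k$ makes pull $(t-1)K+k$ at time
$t$. An $R$-round algorithm cuts this list into consecutive blocks, called
\emph{rounds}, of sizes $z_1,\dots,z_R\ge 0$ with $z_1+\dots+z_R=KT$. The size
$z_r$ may depend on all outcomes of the first $r-1$ rounds. The arm that an
agent chooses in round $r$ may depend on those outcomes and also on her own
earlier outcomes in round $r$. All decisions may be randomized, and the regret
counts all $KT$ pulls.

We call an algorithm \emph{aligned} if its rounds consist of whole time steps,
that is, if $K$ divides every $z_r$. The definition in \citet{KZ24} describes
aligned algorithms, but their reduction from the batched model uses rounds of
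$z/K$ time steps without rounding. To cover both readings, we do not assume
alignment.

\paragraph{The Batched Learning Model.}
Here a single agent makes $T$ pulls in $R$ batches. She selects the size and
the arms of a batch using only the outcomes of earlier batches. Handing each
pull to a different agent gives the following.

\begin{observation}
\label{ob:reduction}
A $T$-time $R$-batch algorithm is an $R$-round collaborative algorithm with
$T$ agents and one time step, and has the same regret in both models.
\end{observation}

\paragraph{Our Results.}
The main theorem of \citet{KZ24} says that if
$1\le R\le\frac{\log(KT)}{2\log\log\log(KT)}$, then every $R$-round $T$-time
$K$-agent algorithm has expected regret
\begin{equation}
\label{eq:KZ}
\Omega\left(\frac{\min\{K,(KT)^{1/R}\}}{\log(KT)\,\log\log\log(KT)}
\cdot\frac1{\Delta(I)}\right)
\end{equation}
on some input $I$, with logarithms to base $2$. We show the following.
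\begin{enumerate}
\item The two logarithmic factors in \eqref{eq:KZ} can be replaced by the
single factor $R$, and the resulting bound holds for every $R$
(Theorem~\ref{thm:lb}). This implies \eqref{eq:KZ} throughout its range.
\item The corresponding bound holds for batched algorithms with adaptive batch
sizes (Corollary~\ref{cor:lb}).
\item For aligned algorithms, \eqref{eq:KZ} follows from the first time step
alone (Observation~\ref{ob:aligned}). This shortcut does not give the batched
bound, and the proof of Theorem~\ref{thm:lb} does not use it.
\end{enumerate}

The difficulty is that round sizes depend on the data. Some round must be
long, but an algorithm might choose a long round only when its observations
happen to be unusually informative. \citet{KZ24} exclude this by controlling
the likelihood ratios of all pairs of hard inputs at once, using
supermartingales and Azuma's inequality. They then transfer this control to
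$K$ agents through a single-agent simulation.

We change the meaning of ``long'' instead. On our inputs each pull reveals a
sign $\pm1$, and we measure a sequence of $n$ signs with sum $S$ by $n+S^2$
rather than by $n$. Every sequence that is short in this sense is
uninformative, so there is no exceptional event to control.

\section{Related Work}
\label{sec:related}

\paragraph{Work in the Collaborative Learning Model.}
The model comes from work on best arm identification by \citet{HKK13} and
\citet{TZZ19}. The paper closest to ours is \citet{KZ24}, and we keep two of
its ideas. One is to use two Bernoulli arms with means symmetric about $1/2$.
The other is to charge an agent only for the beginning of a long round, while
her private data are still comparable in size to the shared data. We use none
of its lemmas.

\paragraph{Work in the Batched Learning Model.}
\citet{PRCS16} proved lower bounds for two arms and batch sizes fixed in
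advance. For adaptive batch sizes and $N$ Gaussian arms, \citet{GHRZ19} proved
the bound $\Omega(R^{-2}NT^{1/R}/\Delta)$. From them we take the plan of fixing
$R$ thresholds, attaching a gap to each, and finding a round that crosses its
threshold with probability about $1/R$. \citet{MCS26} follow this plan for
kernelized bandits, with a null input as the common reference, as we do. Both
papers apply the thresholds to elapsed time and compare inputs in total
variation distance. What we add is to apply the thresholds to $n+S^2$, which
allows a pointwise comparison.

\paragraph{Other Work in Bandit Learning.}
Treating each pull as a test between two inputs is Le Cam's two-point method,
used in this way by \citet{BPR13}. It is also well known that two Bernoulli
arms whose means sum to one reveal the same information; see, for example,
\citet{KK22}.

\section{The Lower Bound}
\label{sec:lb}

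\begin{theorem}
\label{thm:lb}
Let $K,T,R$ be positive integers. For every $R$-round $T$-time $K$-agent
collaborative algorithm $\A_K$, there is an input $I$ with two Bernoulli arms
on which the expected regret of $\A_K$ is at least
\[
\frac{\min\{K,(KT)^{1/R}\}}{192\,R}\cdot\frac1{\Delta(I)}.
\]
\end{theorem}

To recover \eqref{eq:KZ}, note that $\log\log\log(KT)\ge1$ once $KT\ge16$. Every
$R$ in the range of \eqref{eq:KZ} then satisfies
$R\le\log(KT)\le\log(KT)\log\log\log(KT)$.

Theorem~\ref{thm:lb} and Observation~\ref{ob:reduction} give the next
statement, which implies the batched bound of \citet{KZ24} in the same way.

\begin{corollary}
\label{cor:lb}
Every $T$-time $R$-batch algorithm has expected regret at least
$T^{1/R}/(192R\,\Delta(I))$ on some input $I$ with two Bernoulli arms.
\end{corollary}

Before proving the theorem, we record the shortcut for aligned algorithms.

\begin{observation}
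\label{ob:aligned}
Every aligned algorithm has expected regret at least $K/(8\Delta(I))$ on some
input $I$ with two Bernoulli arms.
\end{observation}

\begin{proof}
Consider the inputs with means $(\frac34,\frac14)$ and $(\frac14,\frac34)$. The
$K$ arms pulled at time $1$ are chosen without any data, so they have the same
distribution on both inputs. Each arm costs $\frac12$ on exactly one of the
two. Hence on one input the expected regret is at least $K/4=K/(8\Delta(I))$.
\end{proof}

\subsection{The Setup}

\paragraph{Notations.}
Fix the algorithm $\A_K$, and let $\omega$ denote all of its private and shared
randomness. Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and put
\[
q=\min\{K,(KT)^{1/R}\}.
\]
Thus $1\le q\le K$ and $q^R\le KT$.

\paragraph{Transcripts.}
A \emph{transcript} $\gamma$ is a set of positions in $[KT]$ with a sign $\pm1$
at each position. Let $\abs{\gamma}$ be the number of signs and $S(\gamma)$
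their sum. The \emph{potential} of $\gamma$ is
\[
V(\gamma)=\abs{\gamma}+S(\gamma)^2 .
\]

\subsection{The Hard Inputs}

For $\theta\in(-1,1)$, let $I_\theta$ have two Bernoulli arms with means
$\mu_1=\frac{1+\theta}2$ and $\mu_2=\frac{1-\theta}2$. Its gap is
$\abs{\theta}$. Write $\Prob_\theta$ and $\bE_\theta$ for probability and
expectation on this input, and $\Reg(\theta)$ for the expected regret of
$\A_K$ on it. The hard inputs are $I_{\Delta_r}$ and $I_{-\Delta_r}$, where
\[
\Delta_r=\frac1{\sqrt{6q^{r-1}}}\qquad(r\in[R]).
\]
The input $I_0$ serves only as a reference.

We generate the rewards on $I_\theta$ from signs $X_1,\dots,X_{KT}$, independent
of one another and of $\omega$, with $\Prob_\theta[X_p=x]=\frac{1+\theta x}{2}$
for $x=\pm1$. Pull $p$ returns $\frac{1+X_p}2$ if it is made on arm $1$, and
$\frac{1-X_p}2$ if it is made on arm $2$. Either way it reveals exactly $X_p$.

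Let $\Gamma_r$ be the transcript of the signs in the first $r$ rounds, and let
$\F_r=(\omega,\Gamma_r)$. If pull $p$ falls in round $r$, its \emph{view}
$\Gamma^{(p)}$ consists of $\Gamma_{r-1}$ and the signs of the same agent's
earlier pulls in round $r$. By the definition of the model, $\F_{r-1}$
determines $z_1,\dots,z_r$, and $(\omega,\Gamma^{(p)})$ determines the arm
$\pi_p$ chosen at pull $p$.

\begin{fact}
\label{fact:cylinder}
Fix $\omega$. Let $\Gamma$ be one of the $\Gamma_r$ or one of the
$\Gamma^{(p)}$, and let $\gamma$ be a value that $\Gamma$ can take. Then
$\Gamma=\gamma$ if and only if $(X_1,\dots,X_{KT})$ agrees with $\gamma$ at the
positions of $\gamma$.
\end{fact}

\begin{proof}
Agreement is clearly necessary. Conversely, compare a run that agrees with
$\gamma$ to a run in which $\Gamma=\gamma$. If $\Gamma=\Gamma^{(p)}$, let $r$ be
the round of pull $p$ in the latter run. In both cases $\gamma$ contains all
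signs of the first $r-1$ rounds of that run. By induction on the rounds, the
two runs have the same $z_1,\dots,z_r$. So $\Gamma$ has the same positions in
both runs, and hence the same signs.
\end{proof}

In particular, under $\Prob_0$ the signs outside $\Gamma_{r-1}$ remain
independent and uniform given $\F_{r-1}$. A sum of $m$ such signs has mean $0$
and variance $m$. So if $\Gamma$ extends $\Gamma_{r-1}$ by $m$ signs whose
positions are determined by $\F_{r-1}$, then
\begin{equation}
\label{eq:drift}
\bE_0[V(\Gamma)\mid\F_{r-1}]=V(\Gamma_{r-1})+2m .
\end{equation}

\subsection{Indistinguishable Input Pairs}

A view whose potential is well below $1/\Delta^2$ cannot tell $I_\Delta$ from
$I_{-\Delta}$. The following lemma expresses this in terms of regret.

\begin{lemma}
\label{lem:pair}
For every $\Delta\in(0,1)$,
\[
\Reg(\Delta)+\Reg(-\Delta)\ \ge\ \frac\Delta2\;
\bE_0\left[\sum_{p=1}^{KT}\left(1-\Delta^2\,V(\Gamma^{(p)})\right)_+\right].
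\]
\end{lemma}

\begin{proof}
For a transcript $\gamma$ with signs $x_1,\dots,x_n$ and sum $S$, let
$\Lambda_\theta(\gamma)=\prod_{i=1}^n(1+\theta x_i)$. Pair off opposite signs
until $\abs{S}$ signs remain. For $\theta=\pm\Delta$ this gives
\begin{equation}
\label{eq:pointwise}
\Lambda_\theta(\gamma)\ \ge\ (1-\Delta^2)^{(n-\abs{S})/2}(1-\Delta)^{\abs{S}}
\ \ge\ 1-\frac{n\Delta^2}2-\Delta\abs{S}
\ \ge\ \frac{1-\Delta^2V(\gamma)}2 .
\end{equation}
The second step uses $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$, and the
third uses $\Delta\abs{S}\le(1+\Delta^2S^2)/2$.

By Fact~\ref{fact:cylinder}, given $\omega$, each possible value $\gamma$ of
$\Gamma^{(p)}$ has probability $2^{-\abs{\gamma}}\Lambda_\theta(\gamma)$ on
$I_\theta$ and probability $2^{-\abs{\gamma}}$ on $I_0$. Since $\omega$ and
$\Gamma^{(p)}$ determine $\pi_p$,
\begin{align*}
\Reg(\Delta)+\Reg(-\Delta)
&=\Delta\sum_p\bigl(\Prob_\Delta[\pi_p=2]+\Prob_{-\Delta}[\pi_p=1]\bigr)\\
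&=\Delta\sum_p\bE_0\left[\one\{\pi_p=2\}\,\Lambda_\Delta(\Gamma^{(p)})
+\one\{\pi_p=1\}\,\Lambda_{-\Delta}(\Gamma^{(p)})\right].
\end{align*}
The two indicators sum to $1$, and both $\Lambda_\Delta$ and
$\Lambda_{-\Delta}$ are nonnegative and satisfy \eqref{eq:pointwise}. This
gives the stated bound.
\end{proof}

\subsection{The Lower Bound Proof}

\paragraph{Intuition.}
The potential of the shared transcript rises from $0$ to at least $q^R$, so some
round $r$ takes it from below $q^{r-1}$ to at least $q^r$. By
\eqref{eq:drift}, this requires about $q^r$ pulls. A single agent sees only
about $q^r/K\le q^{r-1}$ of them, so she still cannot resolve the gap
$\Delta_r$. These pulls therefore cost about $q^r\Delta_r\approx q/\Delta_r$.

\paragraph{Identifying a Critical Pair of Inputs.}
Suppose first that $q<2R$. The view of pull $1$ is empty, so
Lemma~\ref{lem:pair} gives
\[
\Reg(\Delta_1)+\Reg(-\Delta_1)\ge\frac{\Delta_1}2=\frac1{12\Delta_1}
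\ge\frac{q}{24R\Delta_1},
\]
and the theorem follows. From now on assume $q\ge2R$. For $r\in[R]$ define
\[
W_r=\begin{cases}
\min\{z_r,\lceil q^r\rceil\}&\text{if }V(\Gamma_{r-1})<q^{r-1},\\
0&\text{otherwise.}
\end{cases}
\]
This number is determined by $\F_{r-1}$. We will charge the first $W_r$ pulls
of round $r$.

\begin{claim}
\label{cla:critical}
There is an $r\in[R]$ with $\bE_0[W_r]\ge q^r/(4R)$.
\end{claim}

\begin{proof}
Let $C_r$ be the event that $V(\Gamma_{r-1})<q^{r-1}$ and
$V(\Gamma_r)\ge q^r$. Since $V(\Gamma_0)=0<q^0$ and
$V(\Gamma_R)\ge KT\ge q^R$, at least one of $C_1,\dots,C_R$ occurs in every
run. Choose $r$ with $\Prob_0[C_r]\ge1/R$. We have
\[
\Prob_0[C_r\mid\F_{r-1}]\le\frac{q^{r-1}+2W_r}{q^r}.
\]
Indeed, if $V(\Gamma_{r-1})\ge q^{r-1}$, the left side is $0$, and if
$W_r=\lceil q^r\rceil$, the right side exceeds $1$. In the remaining case
$V(\Gamma_{r-1})<q^{r-1}$ and $W_r=z_r$, and the bound is Markov's inequality for
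$V(\Gamma_r)$, by \eqref{eq:drift} with $m=z_r$. Taking expectations,
\[
\frac{2\,\bE_0[W_r]}{q^r}\ge\frac1R-\frac1q\ge\frac1{2R}.\qedhere
\]
\end{proof}

\paragraph{Large Regret on the Critical Input Pair.}
Take $r$ from Claim~\ref{cla:critical} and condition on $\F_{r-1}$. This fixes
$W_r$ and the positions of round $r$. Let $p$ be one of the first $W_r$ pulls
of that round. Then $W_r>0$, so $V(\Gamma_{r-1})<q^{r-1}$. Within the round,
$p$ is preceded by $i<q^r$ pulls, of which
$\lfloor i/K\rfloor\le q^r/K\le q^{r-1}$ belong to the same agent. By
\eqref{eq:drift},
\[
\bE_0[V(\Gamma^{(p)})\mid\F_{r-1}]\le3q^{r-1}=\frac1{2\Delta_r^2}.
\]
Apply Lemma~\ref{lem:pair} with $\Delta=\Delta_r$. Since $x_+\ge x$, each of
these $W_r$ pulls contributes at least $\frac12$ to the conditional expectation
of the sum, and all other terms are nonnegative. Hence
\[
\Reg(\Delta_r)+\Reg(-\Delta_r)\ \ge\ \frac{\Delta_r}4\,\bE_0[W_r]
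\ \ge\ \frac{\Delta_r\,q^r}{16R}\ =\ \frac{q}{96R\,\Delta_r}.
\]
On one of $I_{\Delta_r}$ and $I_{-\Delta_r}$ the expected regret is therefore at
least $q/(192R\Delta_r)$, which proves Theorem~\ref{thm:lb}.\qed

\section{Concluding Remarks}
\label{sec:conclusion}

The proof rests on two properties of the potential $n+S^2$: it bounds the
likelihood ratio from below for every transcript, and each fair sign raises it
by $2$ on average. The second property handles both the adaptive round sizes
and the adaptivity of each agent within a round.

\citet{GHRZ19} asked whether the factor $R^{-2}$ in their bounds can be
removed. For gap-dependent regret with two Bernoulli arms,
Corollary~\ref{cor:lb} has $R^{-1}$ in its place. We do not determine whether
this remaining factor is necessary.

\end{document}
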